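# When Radial Basis Functions Are Bases: Unconditional Expansions of Functions and Operators by RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the hidden units of a radial basis function (RBF) network can be chosen to form a basis. There are two main results, valid in every dimension. (1) Let the activation function be any nonzero smooth radial function with compact support. Then suitable dilates and translates of it form an unconditional basis of the Sobolev space $H^s_p(\mathbf R^n)$ whenever $s>0$ and $1<p<\infty$. For $L^p(\mathbf R^n)$ this is possible if and only if its integral is zero. (2) The Gaussian also generates such bases for every $s>0$, and the Mexican hat generates one system that is an unconditional basis of all $L^p(\mathbf R^n)$, $1<p<\infty$. Consequently, functions and nonlinear operators have unique and stable expansions over one fixed hidden layer.

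**Key words and phrases:** Approximation theory, radial basis networks, Riesz bases, unconditional bases, wavelets, operators.

## 1 Introduction

An RBF network with activation function $g$ computes a sum

$$\sum_i c_i\,g(\lambda_i|x-y_i|),\qquad x\in\mathbf R^n .$$

Park and Sandberg [2] proved density theorems for such sums in $L^p$. Chen and Chen [1] showed that a continuous tempered $g$ gives density in $C(K)$ exactly when it is not an even polynomial. They also showed that one hidden layer can serve a compact family of targets, and this led them to networks for nonlinear operators.

In these theorems the hidden layer is chosen anew for each accuracy, and the weights $c_i$ are neither unique nor controlled by the target. On the input side, however, [1] encodes functions by Schauder bases, in particular by non-orthogonal wavelets, which have none of these drawbacks. One would like the neurons themselves to be such a basis.

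Much is known when redundancy is allowed. Sufficiently dense dilates and translates of a wavelet form a frame [3]. The dyadic Mexican hat system is complete in $L^p(\mathbf R)$ [4], and Gaussian networks attain the nonlinear approximation rates of wavelets [5]. The closest result on bases is due to Petrushev [6] and to Kyriazis and Petrushev [7].

**Theorem A.** *For a sufficiently smooth and rapidly decaying function $\Phi$, such as the Gaussian, Triebel–Lizorkin and Besov spaces have unconditional bases in which each element is a linear combination of a fixed number of dilates and translates of $\Phi$.*

Here each basis element is a small network, and the theorem makes no claim that the individual neurons form a basis. For recent bases built from ridge units, see [8] [9].

On the line, specially designed functions, such as the hat function and symmetric wavelets, do generate bases. For a prescribed function there can be real obstructions. By Seip's theorem [10], no choice of dilates and translates of a Cauchy wavelet is a Riesz basis of the Hardy space. For $n\ge2$, no translates of the radial analogue of the sinc function form a Riesz basis of its Paley–Wiener space [11] [12]. We know of no published Riesz basis of $L^2(\mathbf R^n)$, $n\geq2$, made of dilates and translates of one radial function.

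Three questions arise. (1) Which activation functions generate a basis? (2) In which spaces? (3) What does a basis give for operators? We answer them for every smooth activation function with compact support, and for the Gaussian.

Several known ideas enter the proof. Deleting fine functions at coarse nodes is the principle of hierarchical and interpolating bases [13] [14], which need $s>n/p$. Stability is derived from the growth of projections, as in [15]. Approximate nesting appears in [16], small perturbations of a basis in [7], and selection by maximal determinants in [17]. The new ingredients are a stable interpolation scheme for an arbitrary activation function (Lemmas 2 and 5), and trees of neurons that turn point values into averages. The trees remove the restriction $s>n/p$.

Section 2 fixes notation. Section 3 states the results and reduces them to Theorem 2, which is proved in Sections 4 and 5. Section 6 treats operators, and Section 7 concludes. Two computations for the Gaussian are in the Appendix.

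## 2 Notations and Definitions

All functions are real valued. We use the following symbols.

$|x|$: the Euclidean norm on $\mathbf R^n$, $n\ge1$. The standard unit vectors are $\mathbf e_1,\dots,\mathbf e_n$.

$C_c^\infty$: the smooth functions on $\mathbf R^n$ with compact support.

$H^s_p$: the Sobolev (Bessel potential) space on $\mathbf R^n$, with $H^0_p=L^p$.

$F^s_{p,q}$, $B^s_{p,q}$: the Triebel–Lizorkin and Besov spaces. A dot marks their homogeneous versions, taken modulo polynomials.

$\chi$: a fixed smooth radial function, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$.

**Definition 1.** A *neuron* of $\phi(x)=g(|x|)$ is a function $c\,\phi(\lambda(x-y))$ with $c\neq0$, $\lambda>0$ and $y\in\mathbf R^n$.

**Definition 2.** A countable family $\{f_i\}$ is an *unconditional basis* of a Banach space if each element has a unique expansion $\sum c_if_i$, convergent in every order. In a Hilbert space, a normalized unconditional basis is a *Riesz basis*: $\|\sum c_if_i\|^2\asymp\sum c_i^2$.

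**Definition 3.** Given $0<s_0<s_1$, the *admissible spaces* are $F^s_{p,q}$ with $1<p,q<\infty$ and $B^s_{p,q}$ with $1\le p,q<\infty$, homogeneous or not, where $s_0\le s\le s_1$.

Let $D\geq2$ be a power of 2, and let $T$ be a periodic, locally finite family of points. An *array* is a family $a=(a_j(t))$, $t\in T$. The *level* $j$ runs over $\mathbf Z$ in the homogeneous case and over $j\ge0$ otherwise. Put

$$a_j^\#(x)=\sum_{\lfloor t\rfloor=\lfloor D^jx\rfloor}|a_j(t)| .$$

For an admissible $X$, let $\|a\|_X$ be the norm of $(D^{js}a_j^\#)_j$ in $L^p(\ell^q)$ for an $F$-space, and in $\ell^q(L^p)$ for a $B$-space.

We use three standard facts [18] [19] [20].

**(F1)** For $1<p<\infty$ and $s>0$, we have $L^p=\dot F^0_{p,2}$ and $H^s_p=F^s_{p,2}=L^p\cap\dot F^s_{p,2}$. For every real $s$, the Laplacian maps $\dot F^{s+2}_{p,2}$ isomorphically onto $\dot F^s_{p,2}$.

**(F2)** If $K_j\ge0$ are radially nonincreasing and $\|K_j\|_1\le1$, then $(f_j)\mapsto(K_j*f_j)$ is bounded on the above spaces $L^p(\ell^q)$ and $\ell^q(L^p)$. The bound does not depend on the kernels. These are the inequalities of Fefferman–Stein and Young.

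**(F3)** Let $E_j$ be the Fourier multiplier $\chi(D^{-j}\xi)$, except that $E_{-1}=0$ in the inhomogeneous case. If $T$ is nonempty and $2\mathbf Z^n$-periodic, put

$$(Rf)_j(t)=\big((E_j-E_{j-1})f\big)(D^{-j}t). \tag{1}$$

Then $\|Rf\|_X\asymp\|f\|_X$, and $f=\sum_j(E_j-E_{j-1})f$ in $X$.

## 3 Characteristics of Activation Functions That Generate Bases

The main result is the following necessary and sufficient condition.

**Theorem 1** *Suppose that $\psi(x)=g(|x|)$ belongs to $C_c^\infty$ and is not identically zero. Let $s\ge0$ and $1<p<\infty$. Then $H^s_p$ has an unconditional basis of the form $\{g(\lambda_i|x-y_i|)\}$ if and only if*

$$s>0\qquad\text{or}\qquad\int_{\mathbf R^n}g(|x|)\,dx=0 .$$

*The $\lambda_i$ and $y_i$ can be chosen independently of $p$. In particular, $L^2(\mathbf R^n)$ has a Riesz basis of neurons of $\psi$ if and only if $\int\psi=0$.*

Sufficiency comes from a more precise statement.

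**Theorem 2** *Suppose that $\phi(x)=g(|x|)$ either belongs to $C_c^\infty$ and has nonzero integral, or is the Gaussian. Let $0<s_0<s_1$. Then there are a power of two $D$ and neurons $\phi_1,\dots,\phi_L$ of $\phi$ such that*

$$\phi_l(D^jx-y),\qquad 1\le l\le L,\quad j\in\mathbf Z,\quad y\in\mathbf Z^n, \tag{2}$$

*is an unconditional basis of every homogeneous admissible space $X$. The coefficient array $b$ of a function $f$ does not depend on $X$, and $\|f\|_X\asymp\|b\|_X$. The same holds for the inhomogeneous spaces, with $j\ge0$ and another finite set of neurons at level 0.*

**Remark 1.** No refinement equation is assumed, nor any condition on the sign or the zeros of $g$ or of its Fourier transform away from the origin. Each element of (2) is a single neuron.

Necessity is the content of the next lemma.

**Lemma 1** *If $\psi\in C_c^\infty$ and $\int\psi\ne0$, then no family of dilates and translates of $\psi$ is an unconditional basis of $L^p$, $1<p<\infty$.*

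**Proof.** We may assume that $\psi$ is supported in the unit ball $B$. Suppose that $\psi_i=\lambda_i^{n/p}\psi(\lambda_i(\cdot-y_i))$ is such a basis, with coefficient functionals $c_i$. These functionals are uniformly bounded, so the $\psi_i$ are uniformly separated in $L^p$. Consider the indices for which the support of $\psi_i$ meets $B$.

If $\lambda_i\ge1$, then $\|\psi_i\|_1=C|\int_{3B}\psi_i|$. By unconditionality, $\sum|c_i(f)|\,|\int_{3B}\psi_i|\le C\|f\|_p$.

If $2^{-l-1}\le\lambda_i<2^{-l}$ with $l\geq0$, then $|y_i|\le2^{l+2}$. An isometric dilation carries these $\psi_i$ into a fixed compact subset of $L^p$, so their number is bounded independently of $l$. Each satisfies $\|\psi_i\|_{L^1(B)}\le C2^{-ln/p}$.

Hence $f\mapsto(c_i(f)\|\psi_i\|_{L^1(B)})_i$ is bounded from $L^p$ to $\ell^1$. By Schur's theorem it sends weakly null sequences to norm null sequences. But the norm of the image is at least $\|f\|_{L^1(B)}$. The functions $1_B(x)\cos\nu x_1$, $\nu\to\infty$, give a contradiction. $\square$

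**Proof of Theorem 1.** Necessity is Lemma 1. If $s>0$ and $\int\psi\ne0$, apply Theorem 2.

Suppose that $\int\psi=0$. By Newton's theorem, the Newtonian potential of $\psi$ is a radial function in $C_c^\infty$. Repeat this step as long as the integral is zero. The process stops, because $\hat\psi$ is analytic and vanishes to finite order at 0. Thus $\psi=\Delta^r\phi$ with $r\ge1$, where $\phi\in C_c^\infty$ is radial and $\int\phi\ne0$.

Apply Theorem 2 to $\phi$, with $[s_0,s_1]\supset[2r,2r+s]$. The operator $\Delta^r$ sends neurons of $\phi$ to neurons of $\psi$. By (F1), the image of (2) is an unconditional basis of both $L^p$ and $\dot F^s_{p,2}$, with the same coefficients. It is therefore an unconditional basis of $H^s_p$. $\square$

**Example 1.** For any nonzero radial $\phi\in C_c^\infty$, the center-surround field $2^n\phi(2x)-\phi(x)$ generates a Riesz basis of $L^2(\mathbf R^n)$.

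**Example 2.** The Mexican hat is $(n-|x|^2)e^{-|x|^2/2}=-\Delta e^{-|x|^2/2}$. By Theorem 2 and (F1), in every dimension one system of Mexican hats of the form (2) is an unconditional basis of all $L^p$, $1<p<\infty$.

## 4 Interpolation by One Level of Neurons

From now on $\phi$ is as in Theorem 2, normalized by $\int\phi=1$. In the compactly supported case we also arrange that $g=0$ on $[1,\infty)$, but not on any larger half-line.

We begin with a measure that is determined, up to a factor, by the neurons it annihilates.

**Lemma 2** *There is a signed measure $\mu=\sum_{z\in Z}p_z\delta_z$, with $Z$ finite and $\sum p_z=1$, that has the following property. If a distribution $\nu$ supported in $Z$ annihilates every neuron $\gamma$ with $\mu(\gamma)=0$, then $\nu$ is a multiple of $\mu$.*

**Proof.** The Gaussian is treated in the Appendix. Let $\phi$ have compact support.

We first make an observation about the edge of the support. Let $P\neq0$ be a polynomial of degree $d$ whose principal part $P_d$ does not vanish at a unit vector $\omega$. Suppose that $|x(\rho)|=\rho$, that $x(\rho)\to\omega$ and $\lambda(\rho)\to\lambda_0>0$ as $\rho\uparrow1$, and that

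$$\big|\big(P(\lambda(\rho)\partial)\phi\big)(x(\rho))\big|\le C|g(\rho)| . \tag{3}$$

The expression on the left is $\lambda^dP_d(x/\rho)g^{(d)}(\rho)$ plus lower derivatives of $g$ with bounded coefficients. If $d\ge1$, we get $|g^{(d)}|\le C'\sum_{i<d}|g^{(i)}|$ near 1. All derivatives of $g$ vanish at 1, so Gronwall's inequality gives $g=0$ near 1, which is false. Hence (3) forces $d=0$. Moreover, (3) cannot hold with $C=0$.

Choose $\rho_0\in(0,1)$ with $g'(\rho_0)\ne0$, and put

$$z_1=-\rho_0\mathbf e_1,\quad z_2=\rho_0\mathbf e_1,\quad z_3=\mathbf e_1,\qquad \mu=\delta_{z_1}-\delta_{z_2}+\delta_{z_3}.$$

Write $\nu=\nu_1+\nu_2+\nu_3$, with $\nu_i$ supported at $z_i$, and let $\gamma=\phi(\lambda(\cdot-y))$.

Take $y$ near 0 on the hyperplane $y_1=0$, and $\lambda$ near $1/\rho_0$. Then $\gamma$ is even in $x_1$ and vanishes near $z_3$, so $\mu(\gamma)=0$. Therefore $(\nu_1+\tilde\nu_2)(\gamma)=0$, where $\tilde\nu_2$ is the mirror image of $\nu_2$. This distribution has the form $\gamma\mapsto P(\partial)\gamma(z_1)$. The directions of $z_1-y$ fill an open subset of the unit sphere. If $P\neq0$, fix $y$ with $P_d(z_1-y)\ne0$ and take $\lambda=\rho/|z_1-y|$. This gives (3) with $C=0$, which is impossible.

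So $\nu_1+\nu_2$ is odd in $x_1$. In the same way, $\nu_2+\nu_3$ is odd about the hyperplane bisecting $z_2$ and $z_3$.

Now let $(\lambda,y)$ be near $(1,0)$, and use $\rho=\lambda|z_3-y|$ and $y=(y_1,y')$ as coordinates. We have

$$\mu(\gamma)=\big(\gamma(z_1)-\gamma(z_2)\big)+g(\rho).$$

The bracket vanishes for $y_1=0$, and its $y_1$-derivative at $(1,0)$ is $2g'(\rho_0)\ne0$. Hence $\mu(\gamma)=0$ has a solution $y_1=y_1(\rho,y')$ with $|y_1|\le C|g(\rho)|$. For these neurons, oddness gives

$$|\nu_3(\gamma)|=|(\nu_1+\nu_2)(\gamma)|\le C|y_1|\le C'|g(\rho)| .$$

If $\nu_3\neq0$, fix a small $y'$ such that its principal part does not vanish at $(1,-y')$. By the observation, $\nu_3$ has order zero. Thus $\nu_3$ is a multiple of $\delta_{z_3}$, and the two oddness relations make $\nu$ the same multiple of $\mu$. $\square$

Fix an integer $k\geq1$. By Lemma 2 and duality, the $k$-jets on $Z$ of the neurons annihilated by $\mu$ span the hyperplane $\ker\mu$. Some neuron is not annihilated, since $\int\mu*\phi=1$. So there are finitely many neurons $\gamma^0,\gamma^1,\dots$ such that

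$$\mu(\gamma^0)=1,\qquad\mu(\gamma^l)=0\quad(l\ge1), \tag{4}$$

and whose $k$-jets on $Z$ are a basis of all $k$-jets on $Z$.

**Conventions.** Let $\sigma$ be a large power of 2. Constants $C$, and the exponent in "a fixed power of $\sigma$", may depend on $n,\phi,s_0,s_1,k$, but never on $\sigma$. A bound on $\partial^\alpha f$ is meant for every $\alpha$, with $C$ depending on $\alpha$.

In the Gaussian case, the neurons of this section are formed from $\phi(x)\chi(x/\sqrt\sigma)$. This changes $\phi$ by $O(\sigma^{-r})$, for every $r$, in each Schwartz seminorm. The truncation will be undone in Section 5.

We need two elementary lemmas.

**Lemma 3** *Let $b$ be a fixed positive integer, $w>0$ and $\delta=w/\sigma$. Suppose that $|\partial^\alpha f|\le C\sigma^bw^{-|\alpha|}$ on $\mathbf R^n$, and that $|f|\le1$ on a union $F$ of cubes of side $\delta$. Then $|\partial^\alpha f|\le C'\delta^{-|\alpha|}$ within distance $\delta$ of $F$.*

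**Proof.** Let $x_0$ be the center of one of the cubes. The derivatives of $u\mapsto f(x_0+\delta u)$ of order at least $b$ are bounded. Its Taylor polynomial of degree $b-1$ is therefore bounded on the unit cube, and so has bounded coefficients. This bounds the lower derivatives on any fixed ball. $\square$

**Lemma 4** *Let $\mathcal D$ be a finite set of continuous functions on a compact set $\Gamma$, and let $\tau>0$. There are $f_1,\dots,f_d\in\mathcal D$ and nodes $t_1,\dots,t_d\in\Gamma$ with the following properties. The matrix $(f_i(t_j))$ has an inverse with entries at most $1/\tau$ in modulus. The Lagrange functions are bounded by 1 on $\Gamma$. Each $f\in\mathcal D$ differs from its interpolant by at most $\tau$ on $\Gamma$.*

**Proof.** Maximize $\tau^{-d}|\det(f_i(t_j))|$ over $d\geq0$, the functions and the nodes, the empty determinant being 1. Compare the maximum with the results of deleting a row and a column, of moving a node, and of adding a row and a column. These comparisons give the three assertions in turn. $\square$

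Call the points $v\in\mathbf Z^n$ *sites*. The *holes* of $v$ are the closed cubes of side $\sigma^{-2}$ centered at $v+z/\sigma$, $z\in Z$. Put

$$\mu_v(f)=\sum_{z\in Z}p_zf(v+z/\sigma),\qquad A=n\sum_{c=0}^{2^n}(2c+2).$$

The point of the next lemma is that $A$ does not depend on $k$. Thus the accuracy can be made to exceed any given power of the interpolation constants.

**Lemma 5** *For large $\sigma$ there are a family $\mathcal N$ of neurons and a set $T$ of nodes, both locally finite and $2\mathbf Z^n$-periodic, with the following properties. Let $V$ be the space of all linear combinations, finite or infinite, of $\mathcal N$.*

*(i) There are $e_t\in V$ with $e_t(t')=\delta_{tt'}$, and $Jf=\sum_{t\in T}f(t)e_t$ is a projection onto $V$. The coefficients of $f\in V$ are unique. Each is a combination of the values of $f$ at nodes within distance $C$ of the neuron's center, with factors bounded by a fixed power of $\sigma$.*

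*(ii) A unit cube contains at most $C\sigma^A$ nodes. The function $e_t$ is supported in $|x-t|\le C$, and $|\partial^\alpha e_t|\le C\sigma^{A(1+|\alpha|)}$.*

*(iii) If $|\partial^\alpha f|\le C\sigma^{k+|\alpha|}$ everywhere and $|\partial^\alpha f|\le C\sigma^{|\alpha|}$ on the holes, then*

$$|\partial^\alpha(f-Jf)|\le C'\sigma^{A(1+|\alpha|)-k}.$$

*(iv) For each site $v$ there is a neuron $\gamma_v\in\mathcal N$ whose coefficient in every $f\in V$ is $\mu_v(f)$.*

**Proof.** For $c=0,1,\dots,2^n$ put $w_c=\sigma^{-2c-1}$ and $\delta_c=\sigma^{-2c-2}$. A *cell of color 0* is the union of the holes of one site. The cells of colors $1,\dots,2^n$ are the closed unit cubes centered at the sites, colored by the class of the site modulo $2\mathbf Z^n$. Let $F_c$ be the union of the cells of colors at most $c$.

The neurons of a cell will vanish on the cells of earlier colors. Whatever they spill into later cells will be cancelled there by much narrower neurons. All choices are made periodically.

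*Color 0.* At the site $v$ take the neurons $\gamma^l(\sigma(x-v))$, and let $\gamma_v$ be the one with $l=0$. Consider a combination of them whose largest coefficient has modulus 1. Rescale each hole to a unit cube. On one of the holes, the Taylor polynomial of degree $k$ has a coefficient of size at least $\sigma^{-k}/C$, while the remainder is $O(\sigma^{-k-1})$. So the coefficients of any combination are at most $C\sigma^k$ times its maximum on the cell.

Choose nodes in the cell that maximize the modulus of the interpolation determinant. Then the Lagrange functions are bounded by 1 on the cell. Put $b_0=r_0=k$.

*Color $c\ge1$.* Define

$$r_c=r_{c-1}+b_{c-1},\qquad\tau_c=\sigma^{-r_c-2A}w_c^{n+1},\qquad\sigma^{b_c}=\tau_c^{-2n-1}.$$

For a cell $\Gamma$ of color $c$, let $\mathcal D$ consist of the neurons $\phi((x-y)/w_c)$ with

$$y\in\tau_c\mathbf Z^n,\qquad\operatorname{dist}(y,\Gamma)\le1/4,\qquad\operatorname{dist}(y,F_{c-1})\ge\delta_{c-1}/2 .$$

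There are at most $C\tau_c^{-n}$ of them. They vanish within $\delta_{c-1}/4$ of $F_{c-1}$, and within $1/4$ of the other cells of color $c$. Select neurons and nodes by Lemma 4 with $\tau=\tau_c$.

This defines $\mathcal N$ and $T$. Let $J_c$ denote interpolation at the nodes of color $c$ by the neurons of color $c$, and put

$$U_c=(1-J_{2^n})\cdots(1-J_c),\qquad U_{2^n+1}=1,\qquad J=1-U_0 .$$

Neurons vanish at the nodes of earlier colors and at the nodes of other cells of their own color. The interpolation problem is therefore block triangular, with $2^n+1$ stages of bounded range. This gives (i) and the support of $e_t$. Property (iv) follows from (4).

*Estimates for one color.* If $|f|\le1$ on the cells of color $c$, the bounds on the coefficients give

$$|\partial^\alpha J_cf|\le C\sigma^{b_c}w_c^{-|\alpha|}\quad\text{on }\mathbf R^n. \tag{5}$$

By Lemma 3, within $\delta_c$ of its cell each Lagrange function is bounded by $C$ and has gradient at most $C/\delta_c$. So the nodes of a cell are at least $\delta_c/C$ apart, and there are at most $C\delta_c^{-n}$ of them. Hence, for the same $f$,

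$$|J_cf|\le C\delta_c^{-n}\quad\text{within }\delta_c\text{ of the cells of color }c. \tag{6}$$

Say that $f$ is *of class $c$* if $|\partial^\alpha f|\le C\delta_c^{-|\alpha|}$ and $f$ vanishes within $\delta_c/2$ of $F_c$. We claim that for $f$ of class $c-1$,

$$|f-J_cf|\le C\sigma^{-r_c-A}\quad\text{on the cells of color }c. \tag{7}$$

Write $w=w_c$ and $r=r_c+2A$. A Taylor polynomial of $1/\hat\phi$ gives a differential operator $q(\partial)$ such that $\phi*q(\partial)$ reproduces polynomials of degree less than $r$. Put $u=w^{-n}q(w\partial)f$. Since $w/\delta_{c-1}=1/\sigma$, Taylor's formula gives

$$\int u(y)\,\phi((x-y)/w)\,dy=f(x)+O(\sigma^{-r}).$$

The Riemann sum $f^*$ over $\tau_c\mathbf Z^n$ differs from the integral by $O(\tau_cw^{-n-1})=O(\sigma^{-r})$. On a cell $\Gamma$, the function $f^*$ is a combination of members of $\mathcal D$, and the moduli of its coefficients add up to at most $Cw^{-n}$. By Lemma 4, $|f^*-J_cf^*|\le C\sigma^{-r}$ on $\Gamma$. Applying (6) to $f-f^*$ proves (7).

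*Estimates for all colors.* We prove by downward induction on $c$ that

$$\|U_cf\|_\infty\le C\|f\|_\infty\prod_{i=c}^{2^n}\delta_i^{-n}\le C\sigma^A\|f\|_\infty, \tag{8}$$

$$\|U_cf\|_\infty\le C\sigma^{-r_c}\quad\text{if }c\geq1\text{ and }f\text{ is of class }c-1. \tag{9}$$

Both are trivial for $c=2^n+1$, because $F_{2^n}=\mathbf R^n$.

Take a cutoff $\chi_c$ that equals 1 within $\delta_c/2$ of the cells of color $c$, vanishes beyond distance $\delta_c$, and satisfies $|\partial^\alpha\chi_c|\le C\delta_c^{-|\alpha|}$. For $\|f\|_\infty\le1$, write

$$U_cf=U_{c+1}(f-\chi_cJ_cf)-U_{c+1}\big((1-\chi_c)J_cf\big).$$

The first term is estimated by (6) and by (8) for $c+1$. By (5), $\sigma^{-b_c}(1-\chi_c)J_cf$ is of class $c$. So the second term is $O(\sigma^{-r_c})$ by (9) for $c+1$. This proves (8).

For $f$ of class $c-1$, put $h=f-J_cf$. By (5), (7) and Lemma 3, $|\chi_ch|\le C\sigma^{-r_c-A}$. Also $\sigma^{-b_c}(1-\chi_c)h$ is of class $c$. Hence both terms of

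$$U_cf=U_{c+1}(\chi_ch)+U_{c+1}\big((1-\chi_c)h\big) \tag{10}$$

are $O(\sigma^{-r_c})$. This proves (9).

Now let $f$ be as in (iii). At each site, a combination of the neurons of color 0, with bounded coefficients, has the same $k$-jets as $f$ at the centers of the holes. It differs from $f$ by $O(\sigma^{-k-1})$ on those holes. The number of nodes in a cell of color 0 is bounded, so $h=f-J_0f$ is also $O(\sigma^{-k-1})$ on the holes. By (5), Lemma 3 and (10) with $c=0$, we obtain $|f-Jf|\le C\sigma^{A-k}$. From (8) we have $|e_t|\le C\sigma^A$.

Finally, $Jf$ and $e_t$ are combinations of neurons whose coefficients are bounded by a fixed power of $\sigma$. Lemma 3, with $F=\mathbf R^n$ and $w=w_{2^n}$, gives the bounds on derivatives in (ii) and (iii). $\square$

**Remark 2.** Since $J$ has bounded range, (iii) can be applied locally, after multiplying $f$ by a cutoff. By (ii), distinct nodes are at least $\sigma^{-2A}/C$ apart.

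## 5 Construction of the Bases

The dilates of $\mathcal N$ by the powers of $D$ are redundant, and one neuron must be removed for each node of the preceding level. If we simply removed some $\gamma_v$, the coefficients would depend on point values, which are not continuous on $H^s_p$ for $s\le n/p$. We therefore spread each removal over a large block of sites.

Call a site *even* or *odd* according to the sum of its coordinates. Put $\omega_v=4$ at even sites and $\omega_v=-2$ at odd sites.

**Lemma 6** *Let $v$ be even and $v'$ odd, with $|v-v'|=1$. There are a neuron $\theta$, called a link, and a function $\bar\theta\in V$ such that*

$$\mu_v(\bar\theta)=1,\qquad\mu_{v'}(\bar\theta)=2,\qquad\mu_{v''}(\bar\theta)=0\ \text{ at all other sites},$$

$$|\partial^\alpha(\theta-\bar\theta)(x)|\le C\sigma^{A(1+|\alpha|)-k}(1+|x-v|)^{-n-1}.$$

*The function $\bar\theta$ is supported within distance $C$ of $v$, and is bounded by a fixed power of $\sigma$.*

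**Proof.** For the Gaussian, see the Appendix. Otherwise choose $\rho_1\in(0.9,1)$ with $g(\rho_1)\ne0$. For $\rho\in[\rho_1,1]$, take $\lambda=\rho+\rho_1$, and take $y$ on the segment $[v,v']$ with $\lambda|v-y|=\rho$. The neuron $\phi(\lambda(x-y))$ vanishes on the holes of all other sites. On it, $\mu_v$ and $\mu_{v'}$ have the values $g(\rho)+O(1/\sigma)$ and $g(\rho_1)+O(1/\sigma)$. By continuity their ratio is $1/2$ for some $\rho$.

A bounded multiple $\theta$ of this neuron has the required values of all the functionals. Put

$$\bar\theta=J\theta+\sum_{u\in\mathbf Z^n}\mu_u(\theta-J\theta)\,\gamma_u, \tag{11}$$

and apply Lemma 5. $\square$

Fix an integer $N>s_1$ and an integer $a_0>4A$ with $a_0s_0>(4n+2)A$. Put

$$D=\sigma^{a_0},\qquad m=D\sigma^{-4A}.$$

Below, $\kappa$ denotes exponents that depend only on $n$ and $N$. We shall choose $k$ large, and then $\sigma$ large.

To treat all admissible spaces at once, we use a normed algebra of matrices acting on arrays over $T$. For a matrix $M$, let $|M|$ be the matrix of absolute values, and put

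$$\|M\|=\inf\sum_{l\in\mathbf Z}\max(D^{ls_0},D^{ls_1})\sup_{j-i=l}\|K_{ji}\|_1 .$$

The infimum is over radially nonincreasing $K_{ji}\geq0$ such that $(|M|a)_j^\#\le\sum_iK_{ji}*a_i^\#$ for all nonnegative arrays $a$.

Sums and convolutions of such kernels are of the same kind. So this norm is complete and submultiplicative, and the identity has norm at most $C$. By (F2), a matrix of finite norm is bounded for every $\|\cdot\|_X$. In particular, if $\|M\|<1$, then $1+M$ is invertible on all these array spaces, with one and the same inverse.

Put

$$W_{ji}(x)=D^{-n\max(i-j,0)}\big(1+D^{\min(i,j)}|x|\big)^{-n-1}.$$

Suppose that the entry of $M$ in row $(j,t)$ and column $(i,t')$ is at most $\epsilon_{j-i}W_{ji}(D^{-j}t-D^{-i}t')$ in modulus. Then we may take $K_{ji}=C\sigma^A\epsilon_{j-i}D^{in}W_{ji}$, and so

$$\|M\|\le C\sigma^A\sum_l\max(D^{ls_0},D^{ls_1})\,\epsilon_l . \tag{12}$$

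For a family of functions $h=(h_t)_{t\in T}$, which may also depend on the level, define

$$[h]=\sup_{t,\,x,\,|\alpha|\le N}(1+|x-t|)^{n+1}|\partial^\alpha h_t(x)|,\qquad S_ha=\sum_{j,t}a_j(t)\,h_t(D^j\cdot).$$

Write $S$ for $S_h$ with $h_t=e_t$. Let $R$ be given by (1), and let

$$(Pa)_j(t)=\sum_{t'}a_{j-1}(t')\,e_{t'}(t/D).$$

In the inhomogeneous case, every quantity of level $-1$ is zero. By (12), $\|P\|\le CD^\kappa$.

**Lemma 7** *We have $\|RS_h\|\le CD^\kappa[h]$. Moreover,*

$$RS=P+(1-P)B-B',\qquad\|B\|\le CD^\kappa,\qquad\|B'\|\le CD^\kappa\sigma^{-k}. \tag{13}$$

**Proof.** Fix a column $(i,t')$ and let $f=h_{t'}(D^i\cdot)$. Put $u_j=E_jf$ for $j\le i$, and $u_j=E_jf-f$ for $j>i$. Then

$$|u_j(x)|\le C[h]\,D^{-N\max(j-i,0)}\,W_{ji}(x-D^{-i}t'). \tag{14}$$

For $j\le i$ this is the usual bound for the convolution of two decaying functions. For $j>i$ it follows from Taylor's formula, since $E_j$ has a Schwartz kernel and reproduces polynomials. Also

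$$(E_j-E_{j-1})f=u_j-u_{j-1}+\delta_{j,i+1}f . \tag{15}$$

Now (12) gives the first assertion, because $s_0>0$ and $N>s_1$.

Take $h_t=e_t$, and let $J^{(j)}$ be the dilate of $J$ that interpolates on $D^{-j}T$. Define the entries of $B$ and $B'$ in row $(j,t)$ as the values at $D^{-j}t$ of $u_j$ and of $u_{j-1}-J^{(j-1)}u_{j-1}$, respectively. Sampling (15) gives the identity in (13), and (14) bounds $B$.

Every derivative $D^{-j|\alpha|}\partial^\alpha u_j$ satisfies (14) with $[h]$ replaced by $C\sigma^{A(N+1)}$. For $j\le i$, this follows by differentiating the kernel of $E_j$. For $j>i$, we differentiate $f$, and each derivative costs a factor $\sigma^AD^{i-j}\le1$. By Lemma 5(iii), applied locally, $u_j-J^{(j)}u_j$ satisfies (14) with $[h]$ replaced by $C\sigma^{A(N+2)-k}$. This bounds $B'$. $\square$

By Lemma 7 and (F3), $S_h$ extends from finite arrays to a bounded map into each admissible $X$, whenever $[h]<\infty$.

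**Proof of Theorem 2.**

*Step 1: the neurons.* For $t\in T$, define a block of sites and a functional by

$$\Omega_t=\lfloor Dt\rfloor+\{0,\dots,m-1\}^n,\qquad\ell_t=m^{-n}\sum_{v\in\Omega_t}\omega_v\mu_v .$$

The blocks are disjoint by Remark 2. Since $m$ is even, $\ell_t$ is a measure of mass 1. Its total variation is at most $C$.

In each block choose a spanning tree whose edges join neighboring sites. Remove from $\mathcal N$ the $m^n$ neurons $\gamma_v$, $v\in\Omega_t$, and insert the $m^n-1$ links of the tree. Do this $2D\mathbf Z^n$-periodically, and undo the truncation in the Gaussian case. Call the resulting family $\{\phi_\nu\}$.

Our system is $\{\phi_\nu(D^jx)\}$. In the inhomogeneous case, no removals or insertions are made at level 0. After the substitution $x\mapsto2Dx$, the system has the form (2).

Let $\bar\phi_\nu\in V$ be $\bar\theta$ for a link, and the corresponding member of $\mathcal N$ otherwise. We claim that the combinations of the $\bar\phi_\nu$ are exactly the $f\in V$ with $\ell_t(f)=0$ for all $t$, and that their coefficients are unique.

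Indeed, the vectors $(\mu_v(\bar\theta))_{v\in\Omega_t}$ belonging to the edges of a tree are independent. They lie in the hyperplane $\sum\omega_vx_v=0$, so they are a basis of it. Explicitly, the coefficient of a link is $\pm\frac14\sum\omega_v\mu_v(f)$, summed over the part of the tree on one side of its edge. Once the links have been subtracted, Lemma 5(i) and (iv) determine the remaining coefficients.

Define

$$(Ma)_j(t)=\sum_{t'}a_{j+1}(t')\,\ell_t(e_{t'}).$$

We have just found a bijection between the arrays of node values $a\in\ker M$ and the arrays $b$ of coefficients of the $\bar\phi_\nu$. In both directions it acts level by level, by periodic matrices of finite range. By (F2) it is an isomorphism for each $\|\cdot\|_X$. Under this bijection,

$$\sum_{j,\nu}b_j(\nu)\,\phi_\nu(D^j\cdot)=(S+S_h)a,\qquad[h]\le CD^\kappa\sigma^{-k}. \tag{16}$$

Here $h_t$ collects the differences $\phi_\nu-\bar\phi_\nu$, each multiplied by the factor with which $a_j(t)$ enters $b_j(\nu)$. It involves at most $Cm^n$ links, within distance $Cm$ of $t$, with factors at most $C\sigma^A$. These terms are estimated by Lemma 6. The other differences vanish in the compactly supported case. For the Gaussian they are $O(\sigma^{-r})$ for every $r$, while their number, distances and factors are bounded by a fixed power of $\sigma$.

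It remains to prove that $S+S_h$ maps $\ker M$ isomorphically onto $X$.

*Step 2: a projection onto $\ker M$.* We have $|\ell_t(e_{t'})|\le C\sigma^Am^{-n}$, and this entry vanishes unless $|t'-Dt|\le Cm$. By (12) and the choice of $a_0$,

$$\|M\|\le C\sigma^{2A}(D/m)^nD^{-s_0}=C\sigma^{(4n+2)A-a_0s_0}\to0\qquad(\sigma\to\infty).$$

This is where averaging over the blocks is needed.

The matrix $MP$ preserves levels. Its entries are $\ell_t(J[e_{t'}(\cdot/D)])$, and they vanish unless $|t-t'|\le C$. All derivatives of $\sigma^{-A}e_{t'}(\cdot/D)$ are bounded, so omitting $J$ changes an entry by $O(\sigma^{2A-k})$. On the support of $\ell_t$, we have $e_{t'}(\cdot/D)=\delta_{tt'}+O(\sigma^{2A}m/D)$. Therefore

$$\|MP-1\|\le C(\sigma^{-A}+\sigma^{3A-k}).$$

Take $k>3A$. For large $\sigma$, the matrix $Q=(MP)^{-1}M$ satisfies

$$QP=1,\qquad\ker Q=\ker M,\qquad\|Q\|\le1/2 .$$

Put

$$\Pi=(1-PQ)(1-Q)^{-1}=1+(1-P)Q(1-Q)^{-1}. \tag{17}$$

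Then $\|\Pi\|\le CD^\kappa$, $Q\Pi=0$, and $\Pi a=a$ for $a\in\ker Q$. From $(1-Q)P=P-1$ we also get $\Pi(1-P)=-(1-PQ)P=0$.

*Step 3: uniqueness.* Let $a\in\ker M$. By (13) and Step 2,

$$\Pi R(S+S_h)a=a+\Pi(RS_h-B')a .$$

The last matrix has norm at most $CD^\kappa\sigma^{-k}$. Since $\kappa$ and $a_0$ do not depend on $k$, we can take $k>\kappa a_0$. For large $\sigma$ the norm is then less than 1, so $S+S_h$ is injective on $\ker M$.

*Step 4: existence.* Fix $t_0\in T$. By the sampling theorem, there is a Schwartz function $\varphi$, independent of $\sigma$, such that

$$f=\sum_{t\in t_0+2\mathbf Z^n}f(t)\,\varphi(\cdot-t)$$

for every bounded $f$ with spectrum in $|\xi|\le1$. Put $h'_t=(J-1)\varphi(\cdot-t)$ on this coset, and $h'_t=0$ at the other nodes. Applying the formula to each $(E_j-E_{j-1})f$ and summing gives

$$SR=1+S_{h'}R .$$

By the definition of $P$,

$$S(1-P)=S_{h''},\qquad h''_t(x)=\big((1-J)[e_t(\cdot/D)]\big)(Dx).$$

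Lemma 5(iii) and Remark 2 give $[h']+[h'']\le CD^\kappa\sigma^{-k}$. From (17) we obtain

$$(S+S_h)\Pi R=1+\mathcal ER,\qquad\mathcal E=S_{h'}+S_{h''}Q(1-Q)^{-1}+S_h\Pi .$$

By Lemma 7, $\|R\mathcal E\|\le CD^\kappa\sigma^{-k}$. As in Step 3, this is less than 1 if first $k$ and then $\sigma$ are large. Hence $1+\mathcal ER$ is invertible on $X$, with inverse $1-\mathcal E(1+R\mathcal E)^{-1}R$. Every $f\in X$ therefore equals $(S+S_h)a$, where

$$a=\Pi(1+R\mathcal E)^{-1}Rf\in\ker M .$$

This formula does not depend on $X$.

By (16), the map from coefficient arrays to sums of neurons is an isomorphism onto $X$. The unit arrays are an unconditional basis of the array space, since $p,q<\infty$. Their images are thus an unconditional basis of $X$. $\square$

## 6 Expansion of Nonlinear Operators

We now apply the bases to the operator networks of [1]. Let $g$ be as in Theorem 1 or Gaussian, and let $s>0$. Let

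$$\Phi_i(y)=\beta_i\,g(\lambda_i|y-y_i|),\qquad i=1,2,\dots,$$

be a normalized Riesz basis of $H^s_2$ given by Theorem 1 or Theorem 2.

**Theorem 3** *Suppose that $K$ is a compact metric space and $G:K\to H^s_2$ is continuous. Then there are unique functionals $c_i$ on $K$ such that*

$$G(u)=\sum_{i=1}^\infty c_i(u)\,\Phi_i .$$

*They are continuous, and the series converges in $H^s_2$ uniformly in $u\in K$. For every $I$ and all real numbers $b_1,\dots,b_I$,*

$$\Big\|G(u)-\sum_{i\le I}b_i\Phi_i\Big\|_{H^s_2}^2\asymp\sum_{i\le I}|c_i(u)-b_i|^2+\sum_{i>I}|c_i(u)|^2, \tag{18}$$

*with constants independent of $G$, $K$, $u$ and $I$.*

**Proof.** Let $c_i(u)$ be the $i$-th coefficient of $G(u)$. Uniqueness, continuity and (18) follow from the Riesz basis property. The partial sum operators are uniformly bounded and converge pointwise to the identity. So they converge uniformly on the compact set $G(K)$. $\square$

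**Remark 3.** Let $K$ be a compact set of continuous input signals, and let $s>n/2$. Theorem 4 of [1] approximates each $c_i$ by an RBF network in samples of $u$. This gives uniform approximation of $G$ by networks of the type in Theorem 5 of [1]. The output neurons are now independent of the system and of the accuracy. Adding neurons does not change the functionals already in use. By (18), errors in those functionals are amplified by a factor that does not grow with the network.

**Remark 4.** The Gram matrices in $H^s_2$ of all finite subfamilies of $\{\Phi_i\}$ have uniformly bounded condition numbers, although the family is complete. For interpolation with a single width, accuracy and good conditioning are known to conflict [21].

## 7 Conclusion

Every nonzero smooth radial activation function with compact support generates unconditional bases of the Sobolev spaces of positive order. It generates one of $L^p$ exactly when its integral is zero. The Gaussian and the Mexican hat generate the corresponding bases in all dimensions.

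These are existence results. The dilation $D$ and the number $L$ of generators in our construction are very large, and we give no numerical Riesz bounds. We have not treated general activation functions with unbounded support, for which substitutes for Lemmas 2 and 6 would be needed.

## References

[1] T. Chen and R. Chen, "Approximation Capability to Functions of Several Variables, Nonlinear Functionals and Operators by Radial Basis Function Neural Networks," *IEEE Trans. on Neural Networks*, Vol. 6, pp. 904-910 (1995).

[2] J. Park and I. W. Sandberg, "Universal Approximation Using Radial-Basis-Function Networks," *Neural Computation*, Vol. 3, pp. 246-257 (1991).

[3] I. Daubechies, *Ten Lectures on Wavelets*, SIAM (1992).

[4] H.-Q. Bui and R. S. Laugesen, "Frequency-Scale Frames and the Solution of the Mexican Hat Problem," *Constr. Approx.*, Vol. 33, pp. 163-189 (2011).

[5] T. Hangelbroek and A. Ron, "Nonlinear Approximation Using Gaussian Kernels," *J. Funct. Anal.*, Vol. 259, pp. 203-219 (2010).

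[6] P. Petrushev, "Bases Consisting of Rational Functions of Uniformly Bounded Degrees or More General Functions," *J. Funct. Anal.*, Vol. 174, pp. 18-75 (2000).

[7] G. Kyriazis and P. Petrushev, "New Bases for Triebel-Lizorkin and Besov Spaces," *Trans. Amer. Math. Soc.*, Vol. 354, pp. 749-776 (2002).

[8] A. Ganesh, B. Bose and A. Rajagopalan, "Schauder Bases for $C[0,1]$ Using ReLU, Softplus and Two Sigmoidal Functions," arXiv:2506.07884 (2025).

[9] J. Billner and C. Schneider, "Schauder and Riesz Bases for Higher-Dimensional Lebesgue Spaces Inspired by ReLU Neural Networks," arXiv:2610.14266 (2026).

[10] K. Seip, "Beurling Type Density Theorems in the Unit Disk," *Invent. Math.*, Vol. 113, pp. 21-39 (1993).

[11] J. Ortega-Cerdà, "There Are No Riesz Bases of Exponentials in Balls and Triangles," arXiv:2609.18426 (2026).

[12] Z. Wan, "Sets with No Riesz Bases of Exponentials," arXiv:2609.16674 (2026).

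[13] H. Yserentant, "On the Multi-Level Splitting of Finite Element Spaces," *Numer. Math.*, Vol. 49, pp. 379-412 (1986).

[14] D. L. Donoho, "Interpolating Wavelet Transforms," Technical Report, Stanford University (1992).

[15] W. Dahmen, "Stability of Multiscale Transformations," *J. Fourier Anal. Appl.*, Vol. 2, pp. 341-361 (1996).

[16] V. Maz'ya and G. Schmidt, *Approximate Approximations*, Amer. Math. Soc. (2007).

[17] S. A. Goreinov and E. E. Tyrtyshnikov, "The Maximal-Volume Concept in Approximation by Low-Rank Matrices," *Contemp. Math.*, Vol. 280, pp. 47-51 (2001).

[18] H. Triebel, *Theory of Function Spaces*, Birkhäuser (1983).

[19] M. Frazier, B. Jawerth and G. Weiss, *Littlewood-Paley Theory and the Study of Function Spaces*, CBMS 79, Amer. Math. Soc. (1991).

[20] C. Fefferman and E. M. Stein, "Some Maximal Inequalities," *Amer. J. Math.*, Vol. 93, pp. 107-115 (1971).

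[21] R. Schaback, "Error Estimates and Condition Numbers for Radial Basis Function Interpolation," *Adv. Comput. Math.*, Vol. 3, pp. 251-264 (1995).
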